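# Sample Complexity of Nonlinear Functions of Products of Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum state function framework of Yao, Liu, Lin and Wang estimates a degree-$n$ polynomial function of quantum states from $O(n\gamma^2/\varepsilon^2)$ copies, where the coefficient norm $\gamma$ can be exponential in $n$. We determine how far this cost can be lowered for functions of a product $A=\rho_1\cdots\rho_m$ of a fixed number $m\ge3$ of unknown states of unrestricted dimension. If the spectrum of $A$ is promised to be nonnegative, the hardest degree-$n$ polynomials that vanish at zero and are bounded by one on $[0,1]$ cost $\exp(\Theta(n^{2/(m+2)}))/\varepsilon^2$ copies. If the nonzero eigenvalues lie in $[\kappa,1]$, the fidelity-type quantity $\operatorname{Tr}A^{1/m}$ costs $\exp(\Theta(\kappa^{-1/(m+2)}))$ copies at small fixed precision, whereas $\tilde O(1/\kappa+1/\varepsilon^2)$ copies suffice for two states. With no promise, the spectral radius costs $\exp(\Theta(\varepsilon^{-1/m}))$ copies. For deciding whether it is zero or at least $\beta$, we also find the leading constant of the exponent: three states require $\exp((1.575\ldots+o(1))\beta^{-1/3})$ copies. All bounds allow collective measurements and count copies, not gates.

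## I. Introduction

Overlaps, fidelities and geometric phases of several quantum states are functions of their product $A=\rho_1\cdots\rho_m$. Cyclic permutation tests give access to the traces $\operatorname{Tr}A^j$ at a copy cost independent of the dimension [2, 3].

Yao, Liu, Lin and Wang [1] combine these tests in their quantum state function (QSF) framework. Its multivariate version estimates $\sum_{j=1}^n\alpha_j\operatorname{Tr}A^j$ to precision $\varepsilon$ from $O(n\gamma^2/\varepsilon^2)$ copies of each state, where $\gamma=\sum_j|\alpha_j|$. For the fidelity of two states they obtain $\tilde O(\gamma^2/(\varepsilon^2\kappa))$, where $\kappa$ is the least nonzero eigenvalue of the product. They also build an eigenvalue filter for a single state. As they observe, $\gamma$ can grow exponentially with the degree.

For $\gamma=1$, the rate $n/\varepsilon^2$ is optimal [4]. This leaves open whether an exponentially large $\gamma$ reflects the difficulty of the problem or only the expansion in monomials. For the fidelity of two states it is the latter, since estimators of polynomial cost are known [5, 6].

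In this work we show that the answer changes at three states. The exponential overhead can be reduced to a stretched exponential, and no algorithm can reduce it further. This holds even when the spectrum of $A$ is real and nonnegative, so that polynomial approximation on $[0,1]$ applies exactly as in [1]. The upper bounds come from an unbiased estimator of $\det(I-zA)$ whose second moment has a closed form. The lower bounds realize ill-conditioned matrices as products of states. We apply both to fidelity estimation and eigenvalue filtering.

## II. The Determinant Framework

Fix $m\ge2$ and put $p=1/m$. The *sample complexity* of a task is the least $N$ such that, in every dimension, some measurement on $N$ copies of each $\rho_j$ solves it with probability at least $2/3$. The positive constants $c,C$ depend only on $m$ and may change between occurrences.

We write $\mu_i$ for the nonzero eigenvalues of $A$, with algebraic multiplicity. The Chebyshev polynomials are $T_n$. The elementary symmetric polynomials of a list, or of the eigenvalues of a matrix, are $e_l$. Let $\mathcal P_n$ be the set of real polynomials $q$ of degree at most $n$ with $q(0)=0$ and $|q|\le1$ on $[0,1]$.

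**Theorem 1.** *Let $m\ge3$ and $0<\varepsilon\le1/5$, and suppose the spectrum of $A$ is promised to lie in $[0,1]$. For every $q\in\mathcal P_n$, one can estimate $\operatorname{Tr}q(A)$ to precision $\varepsilon$ from*
$$\exp\big(Cn^{2/(m+2)}\big)/\varepsilon^2$$
*copies. For every sufficiently large $n$, some $q\in\mathcal P_n$ requires $\exp(cn^{2/(m+2)})/\varepsilon^2$ copies, already in dimension $O(n^{2/(m+2)})$.*

We first linearize the product. With indices modulo $m$, set
$$X=\sum_j|j\rangle\langle j|\otimes\rho_j,\qquad S=\sum_j|j\rangle\langle j+1|\otimes I,\qquad L=X^{1/2}SX^{1/2},$$
and let $D(z)=\det(I-zA)$. The matrix $(SX)^j$ is traceless unless $m$ divides $j$. Moreover, $(SX)^m$ is block diagonal, and its blocks are the cyclic rotations of $\rho_1\cdots\rho_m$. Expanding $\log\det$ therefore gives
$$\det(I-\zeta L)=\det(I-\zeta SX)=D(\zeta^m).\tag{1}$$
Thus the nonzero eigenvalues of $L$ are the $m$-th roots of the $\mu_i$. Since $\|L\|_1\le\operatorname{Tr}X=m$, Weyl's inequality gives $\sum_i|\mu_i|^p\le1$. Using $\log(1+x)\le mx^p$ and $|w|/|w-\mu|\le1+|\mu|/|w-\mu|$, we obtain
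$$|D(z)|\le e^{m|z|^p},\qquad |D(1/w)|\ge e^{-ms^{-p}}\quad\text{if }\operatorname{dist}(w,\operatorname{spec}A\cup\{0\})\ge s.\tag{2}$$

The next two lemmas are proved in Appendices A and B, respectively.

**Lemma 2.** *Let $m\ge3$, and let $b_1,\dots,b_K>0$ satisfy $\sum_lb_l^p\le1/20$. For a list $\mu$ of $K$ numbers, put $x_l(\mu)=e_l(\mu)/(b_1\cdots b_l)$. Suppose $\|x(\mu)\|_2,\|x(\mu')\|_2\le1$. Then there are two $m$-tuples of states in dimension $2K+m$ whose products have spectra $\mu$ and $\mu'$, padded with zeros, and distinguishing them requires $\|x(\mu)-x(\mu')\|_2^{-2}$ copies.*

**Lemma 3.** *Let $z=\zeta^m$ and $\lambda>0$. There is an unbiased estimator $Y$ of $D(z)$ that uses $2m\lambda$ copies in expectation and satisfies:*

*(a) $\mathbb E|Y|^2\le2e^{2m|\zeta|}$ if $\lambda\ge2m|\zeta|^2$;*

*(b) $\mathbb E|Y-D(z)|^2\le2\theta|D(z)|^2$ if $D(z)\neq0$ and $\theta:=m|\zeta|^2\|(I-\zeta L)^{-1}\|^2/\lambda\le1/2$.*

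> **Algorithm 1 (Determinant fitting).** The inputs are $R\ge1$ and $0<\delta\le1$. Put $V=2e^{2m(2R)^p}$ and $J=\lceil400V/\delta^2\rceil$.
>
> 1. For $j=1,\dots,J$, draw $u_j$ uniformly from $|u|=2R$. Obtain an estimate $Y_j$ of $D(u_j)$ from Lemma 3 with $\lambda=2m(2R)^{2p}$.
> 2. Form $\hat D(z)=J^{-1}\sum_jY_j/(1-z/u_j)$.
> 3. Call a tuple of states *feasible* if it obeys the promise and its determinant is within $\delta$ of $\hat D$ on $|z|\le R$. Return the infimum of the target quantity over feasible tuples.

The $k$-th Taylor coefficient of $\hat D$ is unbiased for that of $D$, with root mean square error at most $(2R)^{-k}\sqrt{V/J}$. Hence
$$\mathbb E\sup_{|z|\le R}|\hat D-D|\le2\sqrt{V/J}\le\delta/10.$$
Here and below, we abort when the total number of copies exceeds ten times its mean. The algorithm then uses $e^{CR^p}/\delta^2$ copies. With probability at least $4/5$, the true tuple is feasible and every feasible determinant is within $2\delta$ of $D$ on $|z|\le R$.

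**Proof of Theorem 1.** *Upper bound.* Put $s=n^{-2m/(m+2)}$, so that $n\sqrt s=s^{-p}=n^{2/(m+2)}$. Run Algorithm 1 with
$$R=1/s,\qquad \delta=\varepsilon e^{-(m+2)s^{-p}}/(11n^2).$$
Let $\tilde A$ be a feasible product with determinant $\tilde D$, and let $\Gamma$ be the curve at distance $s$ from $[0,1]$. By (2), for $w\in\Gamma$,
$$|\tilde D(1/w)/D(1/w)-1|\le2\delta e^{ms^{-p}}\le1/2.$$
The argument principle, $q(0)=0$ and integration by parts give
$$\operatorname{Tr}q(\tilde A)-\operatorname{Tr}q(A)=-\frac1{2\pi i}\oint_\Gamma q'(w)\log\frac{\tilde D(1/w)}{D(1/w)}\,dw.$$
Markov's inequality for polynomials gives $|q'|\le2n^2$ on $[0,1]$. Bernstein's growth inequality then gives $|q'|\le2n^2e^{2n\sqrt s}$ on $\Gamma$. The difference of traces is thus at most $11n^2\delta e^{(m+2)s^{-p}}=\varepsilon$ in modulus, and the copy count is as claimed.

*Lower bound.* Let $k$ be the largest integer with $4k^2(30k)^m\le n^2$, and now put $s=\frac12(30k)^{-m}$. For $\theta\in[0,\pi]$, let $\mu(\theta)$ list the roots of
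$$\chi_\theta(w)=T_k(1-2w/s)-\cos\theta.$$
All $k$ roots lie in $[0,s]$. Among their elementary symmetric polynomials, only $e_k=2(s/4)^k(1-\cos\theta)$ depends on $\theta$.

Take $b_l=2ks/l$ for $l\le k$. Then $\sum_lb_l^p\le k(2s)^p/(1-p)\le1/20$. Also $0\le x_l\le2^{-l}$, because $e_l\le(ks)^l/l!$. Since $b_1\cdots b_k\ge(2s)^k$,
$$\|x(\mu(\theta))-x(\mu(\theta'))\|_2\le2\cdot8^{-k}|\theta-\theta'|.$$

Consider the polynomial
$$q(w)=1-\frac{1-T_n(1-2w)}{2n^2w}.$$
At $w=\sin^2\varphi$ it equals $1-\sin^2(n\varphi)/(n\sin\varphi)^2$. Hence $q\in\mathcal P_n$ and $1-q(w)\le1/(n^2w)$ on $(0,1]$.

At $\theta=0$ one root vanishes, so $\sum_iq(\mu_i)\le k-1$. At $\theta=\pi$ we have $\sum_i1/\mu_i=-\chi_\pi'(0)/\chi_\pi(0)=k^2/s\le n^2/2$, so $\sum_iq(\mu_i)\ge k-1/2$.

Divide $[0,\pi]$ into $\lfloor1/(5\varepsilon)\rfloor$ equal intervals, each of length at most $10\pi\varepsilon$. Across one of them the target changes by more than $2\varepsilon$. An estimator distinguishes its endpoints, which by Lemma 2 takes $64^k/(20\pi\varepsilon)^2$ copies. Finally, $k=\Theta(n^{2/(m+2)})$. ∎

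## III. Comparison with existing methods

On $\mathcal P_n$, the normalization of QSF reaches $e^{\Theta(n)}$. For example, $q(w)=(1-T_n(1-2w))/2$ has $\gamma=(T_n(3)-1)/2$. Under its spectral promise, Theorem 1 lowers the exponent for three states from $n$ to $n^{2/5}$ and shows that this is optimal. QSF has an explicit circuit, whereas we do not bound the gate count or classical running time of Algorithm 1.

| Task | Prerequisite | Copies | Source |
|---|---|---|---|
| Degree-$n$ polynomial | none | $O(n\gamma^2/\varepsilon^2)$ | [1] |
| $\operatorname{Tr}\rho^n$ | one state | $\Omega(n/\varepsilon^2)$ | [4] |
| Worst $q\in\mathcal P_n$, $m\ge3$ | spectrum in $[0,1]$ | $e^{\Theta(n^{2/(m+2)})}/\varepsilon^2$ | Theorem 1 |
| Fidelity, $m=2$ | $\mu_i\ge\kappa$ | $\tilde O(\gamma^2/(\varepsilon^2\kappa))$ | [1] |
| Fidelity, $m=2$ | ranks at most $r$ | $O(r^2/\varepsilon^2)$ | [6] |
| Fidelity, $m=2$ | $\mu_i\ge\kappa$ | $\tilde O(1/\kappa+1/\varepsilon^2)$ | Theorem 4 |
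| $\operatorname{Tr}A^{1/m}$, $m\ge3$ | $\mu_i\in[\kappa,1]$, small fixed $\varepsilon$ | $e^{\Theta(\kappa^{-1/(m+2)})}$ | Theorem 4 |
| Spectral radius, $m\ge3$ | none | $e^{\Theta(\varepsilon^{-1/m})}$ | Theorem 5 |

For two states, Utsumi et al. [5] need only the smaller rank, and they also analyze their Uhlmann transformation in terms of the gap $\sqrt\kappa$. Wang [7] proves nearly tight fidelity lower bounds, which are polynomial in the dimension. Our lower bounds are exponential in the dimension of the hard instance. Up to a square root, they also hold with purified query access (Lemma S1), so signal processing methods cannot avoid them. We know of no earlier superpolynomial lower bound for the tasks with $m\ge3$ in the table.

Several ingredients come from earlier work. Lemma 3 uses quantum U-statistics [8]. Labelled samples and variance bounds through Taylor coefficients are used in the same way by Chen, Gao and Wang [9]. The sensitivity of companion matrices is classical [10], as is the factorization of nilpotent matrices into three positive semidefinite ones [11]. Here the factors must have unit trace, and this budget determines the exponents. The exponent $1/m$ parallels the Carleman-type spectral perturbation bounds for Schatten classes [12]. Moment matching is a standard route to lower bounds in distribution estimation [13].

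## IV. Applications

### A. Fidelity estimation

When the spectrum of $A$ is nonnegative, put $F_m=\operatorname{Tr}A^{1/m}:=\sum_i\mu_i^{1/m}\in[0,1]$. For $m=2$ this is the fidelity, in the form used in [1]. For commuting states it is Matusita's affinity. Other noncommutative extensions exist [14], and our lower bound does not concern them.

**Theorem 4.** *Let $0<\kappa,\varepsilon\le1/5$, and suppose the spectrum of $A$ is promised to lie in $\{0\}\cup[\kappa,1]$. Consider estimating $F_m$ to precision $\varepsilon$.*

*(a) For $m=2$, $(1/\kappa+1/\varepsilon^2)\operatorname{polylog}(1/(\kappa\varepsilon))$ copies suffice, whatever the ranks of the states.*

*(b) For $m\ge3$, $\exp\big(C(\kappa^{-1}\log^2(1/\varepsilon))^{1/(m+2)}\big)/\varepsilon^2$ copies suffice.*

*(c) For $m\ge3$, there is $\varepsilon_m>0$ such that $\exp(c\kappa^{-1/(m+2)})$ copies are necessary for all $\varepsilon\le\varepsilon_m$ and all sufficiently small $\kappa$.*

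The proof is in Appendix C. Two states behave differently because $L$ is Hermitian when $m=2$, so Lemma 3(b) gives relative accuracy at polynomial cost.

### B. Eigenvalue filter

The filter in [1] locates the largest eigenvalue of a state by testing whether any eigenvalue exceeds a threshold $\beta$. For a product, the corresponding quantity is the spectral radius. For $m\ge3$, let $\tau$ be the positive solution of $\tanh\tau=2p\tau$, and define
$$\Lambda_m=\frac{4\sqrt\pi\,\Gamma(1-p)}{\Gamma(\frac12-p)}\cdot\frac{\tau}{(\sinh\tau)^{2p}}.$$
Numerically, $\Lambda_3=1.575\ldots$

**Theorem 5.** *Let $m\ge3$, and allow $A$ to have complex eigenvalues.*

*(a) As $\beta\to0$, distinguishing spectral radius zero from spectral radius at least $\beta$ has sample complexity*
$$\exp\big((\Lambda_m+o(1))\beta^{-1/m}\big).$$

*(b) As $\varepsilon\to0$, estimating the spectral radius to precision $\varepsilon$ has sample complexity $\exp(\Theta(\varepsilon^{-1/m}))$.*

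The proof is in Appendix D. The extremal tuples are low-rank perturbations of a single diagonal state, whose entries are determined by the zeros of a Chebyshev polynomial.

## V. Conclusions

For products of three or more states, the normalization overhead of QSF can be reduced substantially but cannot be made polynomial. We have found the optimal order of the exponent for bounded polynomials and for $F_m$ at small fixed precision, under their spectral promises, and for the spectral radius with no promise. For the zero-versus-$\beta$ test we have also found the leading constant. The leading constants for the other tasks remain open, as do the gate complexity of the measurements and the regime of growing $m$.

## Appendix A: State Preparation

This appendix constructs the hard states. Throughout, $m\ge3$.

Let $B$ be a positive diagonal $K\times K$ matrix. For a $K\times l$ matrix $W$, put
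$$Y_W=\begin{pmatrix}I\\W^\dagger\end{pmatrix}B^{p/2},\qquad\sigma_W=Y_WY_W^\dagger,\qquad\operatorname{Tr}\sigma_W=\operatorname{Tr}B^p+\|W^\dagger B^{p/2}\|_2^2.$$
Given $U$ and $V$, take the $m$ operators $\sigma_0,\sigma_U,\sigma_V,\sigma_0,\dots,\sigma_0$. If their traces are at most one, complete each to a state by placing the missing weight on an extra basis vector of its own. Call this tuple $\boldsymbol\rho(U,V)$.

**Lemma S1.** *The tuple $\boldsymbol\rho(U,V)$ has $D(z)=\det(I-z(I+UV^\dagger)B)$. Suppose that $\sigma_U,\sigma_V,\sigma_{V'}$ have trace at most $1-\eta$, and let $\Delta=\|(V-V')^\dagger B^{p/2}\|_2$. Distinguishing $\boldsymbol\rho(U,V)$ from $\boldsymbol\rho(U,V')$ requires $\eta/(9\Delta^2)$ copies, or $\Omega(\sqrt\eta/\Delta)$ purified queries.*

**Proof.** The extra basis vectors are orthogonal, so they do not contribute to the product. By cyclicity of the determinant, we may replace the product by the product of the $m$ consecutive Gram matrices $Y_W^\dagger Y_{W'}$. These all equal $B^p$, except for $Y_U^\dagger Y_V=B^{p/2}(I+UV^\dagger)B^{p/2}$. This proves the formula for $D$.

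The two tuples differ only in the third state. Viewing $Y_V$ as a vector, that state has the purification $(Y_V,\sqrt{1-\|Y_V\|_2^2})$. This map is $\eta^{-1/2}$-Lipschitz on the ball $\|Y_V\|_2^2\le1-\eta$, so the two purifications are within $\Delta/\sqrt\eta$. Their $N$-fold tensor powers have trace distance at most $\Delta\sqrt{N/\eta}$, and success requires trace distance at least $1/3$. The preparing unitaries can be chosen within $O(\Delta/\sqrt\eta)$ in operator norm, so the hybrid argument [15] gives the query bound. ∎

**Proof of Lemma 2.** Let $B=\operatorname{diag}(b_l)$. Let $Q$ have first row $((-1)^{l-1}x_l)_l$, ones on the subdiagonal, and zeros elsewhere. Then $QB$ is a weighted companion matrix, and
$$\det(I-zQB)=1+\sum_l(-z)^lx_lb_1\cdots b_l=\prod_i(1-z\mu_i).$$
Take $U=I$ and $V^\dagger=Q-I$. Since $\|Q\|\le\sqrt2$, all traces are at most $(1+(1+\sqrt2)^2)/20<1/2$. Apply Lemma S1 with $\eta=1/2$ and $\Delta^2\le\|x(\mu)-x(\mu')\|_2^2/20$. ∎

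**Lemma S2.** *Let $\mu,\mu'$ be finite lists of positive numbers with $\sum_i\mu_i^p+\sum_i\mu_i'^p\le1/180$ and equal power sums of orders $1,\dots,k$. Then they are the nonzero spectra of two products that require $4^k$ copies to distinguish.*

**Proof.** Merge the lists as $a_1\ge\dots\ge a_K$, set $a_i=0$ for $i>K$, and pad both lists with zeros to length $K$. The sequence $\alpha_l=a_l+l^{-1}\sum_{i>l}a_i$ is nonincreasing. For either list,
$$e_l\le\alpha_l^l\prod_i(1+a_i/\alpha_l)\le e^l\prod_{i\le l}(\alpha_l+a_i)\le(2e)^l\alpha_1\cdots\alpha_l.$$
Dyadic grouping gives $l^{-1}\sum_{i>l}a_i\le\sum_{j\ge0}2^ja_{2^jl}$. Monotonicity gives $\sum_la_{2^jl}^p\le2^{-j}\sum_ia_i^p$. Hence
$$\sum_l\alpha_l^p\le\Big(1+\sum_{j\ge0}2^{j(p-1)}\Big)\sum_ia_i^p\le4\sum_ia_i^p.$$
With $b_l=4e\alpha_l$, we get $\sum_lb_l^p\le9\sum_ia_i^p\le1/20$ and $0\le x_l\le2^{-l}$. By Newton's identities, the two vectors $x$ agree in their first $k$ entries. Their squared distance is therefore at most $4^{-k}$, and Lemma 2 applies. ∎

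## Appendix B: Estimating the Determinant

**Proof of Lemma 3.** One copy of $X/m$ is prepared by choosing $j$ uniformly and attaching the label $|j\rangle$ to $\rho_j$. Draw $\ell\sim\operatorname{Poisson}(m\lambda)$ and prepare $\ell$ such copies. Let $\Pi_k$ be the antisymmetrizer on $k$ systems. Put
$$Z=-\zeta S,\qquad O_k=k!\,\Pi_kZ^{\otimes k},\qquad G=\sum_{E\subseteq\{1,\dots,\ell\}}\lambda^{-|E|}(O_{|E|})_E,$$
where $(O_k)_E$ acts on the systems in $E$. Since $O_k=0$ once $k$ exceeds the dimension of $X$, all sums below are finite. Write $\langle\cdot\rangle$ for the quantum expectation averaged over $\ell$. From $\mathbb E\binom\ell k=(m\lambda)^k/k!$ we get
$$\langle G\rangle=\sum_k\operatorname{Tr}[\Pi_k(ZX)^{\otimes k}]=\det(I+ZX)=D(z).$$
Measure $(G+G^\dagger)/2$ and $(G-G^\dagger)/(2i)$ on independent batches, and use the outcomes as the real and imaginary parts of $Y$. Then $Y$ is unbiased and $\mathbb E|Y|^2=\frac12\langle G^\dagger G+GG^\dagger\rangle$.

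The expected number of pairs $(E,E')$ with $|E\cap E'|=j$, $|E\setminus E'|=a$ and $|E'\setminus E|=b$ is $(m\lambda)^{j+a+b}/(j!\,a!\,b!)$. Tracing out the unshared systems gives
$$\langle G^\dagger G\rangle=\sum_j\frac{\operatorname{Tr}[\Delta_j^\dagger\Delta_jX^{\otimes j}]}{j!\,\lambda^j},\qquad\Delta_j=\sum_a\frac1{a!}\operatorname{Tr}_{j+1,\dots,j+a}[O_{j+a}(I\otimes X^{\otimes a})].$$
The operators $\Delta_j$ commute with permutations. They are therefore determined by the identity
$$\det(I+Z(X+W))=\sum_j\frac1{j!}\operatorname{Tr}[\Delta_jW^{\otimes j}]\qquad\text{for all }W.$$

Suppose $D(z)\ne0$. The left side equals $D(z)\det(I+Z'W)$ with $Z'=(I+ZX)^{-1}Z$, so $\Delta_j=D(z)\,j!\,\Pi_jZ'^{\otimes j}$. With $M=I-\zeta L$, we have $Z'X^{1/2}=-\zeta SX^{1/2}M^{-1}$. Consequently,
$$\begin{aligned}\langle G^\dagger G\rangle&=|D(z)|^2\sum_jj!\Big(\frac{|\zeta|^2}\lambda\Big)^je_j\big((M^{-1})^\dagger XM^{-1}\big)\\&=\int_0^\infty e^{-v}\det\Big(M^\dagger M+\frac{v|\zeta|^2}\lambda X\Big)\,dv.\end{aligned}\tag{S1}$$
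The integral formula extends to $D(z)=0$ by continuity. Replacing $Z$ by $Z^\dagger$ gives the same formulas for $\langle GG^\dagger\rangle$, with $M^\dagger$ in place of $M$.

Part (b) follows from the first line of (S1), since $j!\,e_j(W)\le(\operatorname{Tr}W)^j$ for $W\ge0$.

For (a), form $Q$ from $M^\dagger M$ by raising every eigenvalue below one to one. The singular values satisfy $s_i(M)\le1+|\zeta|s_i(L)$, so $\det Q\le e^{2m|\zeta|}$. For $u\ge0$,
$$\det(M^\dagger M+uX)\le\det Q\,\det(I+uQ^{-1/2}XQ^{-1/2})\le e^{2m|\zeta|+um}.$$
The integral in (S1) is thus at most $2e^{2m|\zeta|}$. ∎

## Appendix C: Estimating Fidelity

**Proof of Theorem 4(a).** We use the following form of the trapezoidal rule [16, Theorems 3.2 and 5.1]. If $\phi$ is analytic on $|\operatorname{Im}u|\le\alpha$, the rule with small step $t$ has error $O(Be^{-2\pi\alpha/t})$. For a $2\pi$-periodic function, $B$ bounds $|\phi|$ on the strip. For a function decaying uniformly at both ends, $B$ bounds its $L^1$ norms on horizontal lines.

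Put $R=4/\kappa$, $\ell=\log(1/(\kappa\varepsilon))$ and $\varepsilon'=c\varepsilon/\ell$. The matrix $L$ is Hermitian, with nonzero eigenvalues $\pm\sqrt{\mu_i}$. Hence $\|(I-\zeta L)^{-1}\|\le1$ whenever $z=\zeta^2$ is negative or $|z|\ge R$. At any such point with $|z|\le2R$, apply Lemma 3(b) with $\lambda=C(R+\varepsilon'^{-2})$. This estimates $\log|D(z)|$ within $\varepsilon'\sqrt{|z|}$ with probability at least $0.9$. We will use $O(\ell^2)$ points. Medians of $O(\log\ell)$ repetitions make all these estimates accurate simultaneously, with probability at least $0.9$.

The function $\phi(u)=e^{-u}\log(1+e^{2u})$ has integral $\pi$ and is analytic on $|\operatorname{Im}u|\le1$. Apply the rule to its translates by $\log\sqrt{\mu_i}$, with $t=c/\ell$ and $y_j=e^{jt}$. Since $F_2\le1$,
$$\Big|F_2-\frac t\pi\sum_{j\in\mathbb Z}\frac{\log D(-y_j^2)}{y_j}\Big|\le\frac\varepsilon4.$$
The terms with $y_j<\varepsilon'$ contribute $O(\varepsilon')$, because $0\le\log D(-y^2)\le y^2$. We measure the $O(\ell^2)$ terms with $\varepsilon'\le y_j\le\sqrt{2R}$, at total error $O(\ell\varepsilon')$.

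The remaining terms are computed from two circles. Let $r\le\kappa^{-1/2}$ be the number of nonzero eigenvalues. For $|z|>1/\kappa$,
$$\log|D(z)|=r\log|z/R|+g(z),\qquad g(z)=\sum_i\log\big|R\mu_i\big(1-1/(z\mu_i)\big)\big|.$$
The function $g$ is harmonic there, including at infinity. For $|z|\ge2R$, it is therefore the Poisson integral of $\log|D|$ over the circle of radius $R$. Also, $r\log2$ is the difference between the means of $\log|D|$ over the circles of radii $2R$ and $R$.

As functions of the angle, all these integrands extend analytically to the strip of half-width $1/2$, where they are $O(\ell/\sqrt\kappa)$. So $O(\ell)$ measured points on each circle give $\log D(-y^2)$ for all $y^2>2R$, with error $O(\varepsilon'\sqrt R\log(y^2/R))$. Summing against $t/y_j$ gives total error $O(\varepsilon')$. Taking the constants $c$ small completes the proof. ∎

**Proof of Theorem 4(b).** Put $P(w)=T_n\big((1+\kappa-2w)/(1-\kappa)\big)$, and recall that for $w\ge0$,
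$$w^p=\frac{\sin\pi p}\pi\int_0^\infty\frac w{w+x}\,x^{p-1}\,dx.\tag{S2}$$
Define $q(w)$ by inserting the factor $1-P(w)/P(-x)$ into this integral. That factor is divisible by $w+x$, so $q$ is a polynomial of degree at most $n$ with $q(0)=0$.

On $[0,1]$ we have $|P(w)|\le P(0)\le P(-x)$, so $q/2\in\mathcal P_n$. On $[\kappa,1]$ we have $|P(w)|\le1$, while $P(0)\ge e^{2n\sqrt\kappa}/2$. Hence
$$|\operatorname{Tr}q(A)-F_m|\le2e^{-2n\sqrt\kappa}F_m.$$
Take $n=\lceil C\kappa^{-1/2}\log(1/\varepsilon)\rceil$ and apply Theorem 1 to $q/2$ at precision $\varepsilon/4$. ∎

**Proof of Theorem 4(c).** We construct two spectra with $k$ matching moments whose values of $F_m$ differ by a constant.

*Real weights.* For large $k$, expand in partial fractions
$$\frac1{w(1-w/2)\prod_{j=1}^k(1-w/j^2)}=\sum_v\frac{r_v}{w-v},$$
where $v$ ranges over the nodes $0$, $2$ and $1^2,\dots,k^2$. The left side is $O(w^{-k-2})$, so $\sum_vr_vv^l=0$ for $0\le l\le k$. We have $r_0=1$ and
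$$|r_{j^2}|=\frac4{|j^2-2|}\binom{2k}{k+j}\Big/\binom{2k}k\le\frac4{|j^2-2|}.$$
The weight $r_2$ is bounded too, because the weights sum to zero. Since $2p<1$, it follows that $\sum_v|r_v|v^p\le C$. By (S2),
$$\Big|\sum_vr_vv^p\Big|=\frac{\sin\pi p}\pi\int_0^\infty\frac{x^{p-1}\,dx}{(1+x/2)\prod_{j\le k}(1+x/j^2)}\ge c_1>0,$$
where $c_1$ is obtained by extending the product to all $j\ge1$.

*Rounding.* Let $H=\lceil k^{1+2p}\rceil$ and $\xi^*(w)=H\sum_{v\le w}r_v$. This function equals $H$ on $[0,1)$ and vanishes outside $[0,k^2)$. We round it on $[1,k^2]$ by the classical argument for Markov's moment problem [17].

The vectors $(\int\theta(w)w^l\,dw)_{l=0}^k$, for measurable $\theta:[1,k^2]\to[0,1]$, form a compact convex set. Among those whose first $k$ coordinates agree with those of the fractional part of $\xi^*$, choose one with the largest last coordinate. It is a boundary point, so its $\theta$ maximizes $\int\theta P$ for some nonzero polynomial $P$ of degree at most $k$. Hence $\theta=\mathbf 1_{P>0}$ almost everywhere.

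Set $\xi=\lfloor\xi^*\rfloor+\mathbf 1_{P>0}$ on $[1,k^2)$ and $\xi=\xi^*$ elsewhere. This step function is integer valued and within one of $\xi^*$, and it has at most $k$ jumps away from the nodes. For $\alpha>0$,
$$\int w^\alpha\,d\xi-\int w^\alpha\,d\xi^*=-\alpha\int_1^{k^2}w^{\alpha-1}(\xi-\xi^*)\,dw.$$
Therefore $\int w^l\,d\xi=0$ for $1\le l\le k$. For large $k$, we also have
$$\Big|\int w^p\,d\xi\Big|\ge c_1H-k^{2p}\ge\frac{c_1H}2,\qquad\int w^p\,|d\xi|\le CH+(3k+2)k^{2p}\le C_1H.$$

*Scaling.* Define $a$ by $a^pC_1H=1/180$, so that $a=\Theta(k^{-(m+2)})$. List the upward and downward jumps of $\xi$ in $[1,k^2]$ separately, with multiplicity equal to their size, and multiply their locations by $a$. The two lists satisfy Lemma S2 and lie in $[a,1]$. Their values of $F_m$ differ by at least $c_1/(360C_1)$. Let $\varepsilon_m$ be a third of this number, and take the largest $k$ with $a\ge\kappa$. Lemma S2 gives the lower bound $4^k\ge\exp(c\kappa^{-1/(m+2)})$. ∎

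## Appendix D: Estimating the Spectral Radius

Throughout, $m\ge3$. Put
$$I_p=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sin^{2p}\theta}=\frac{\Gamma(\frac12-p)}{\sqrt\pi\,\Gamma(1-p)}=\frac{\mathrm B(p,\frac12)}{\pi\cot\pi p},$$
where $\mathrm B$ is the beta function and the last equality follows from the reflection formula. Then $\Lambda_m=4\tau/(I_p\sinh^{2p}\tau)$.

### 1. The lower bound in Theorem 5(a)

Fix $0<\eta<1/2$. Put $b=\beta\sinh^2\tau$ and $N=\lfloor(1-2\eta)/(b^pI_p)\rfloor$. For $1\le i\le N$, let $\theta_i=(2i-1)\pi/(4N)$ and $t_i=b/\sin^2\theta_i$. Then
$$P(z):=T_N(1-2bz)=\prod_i(1-zt_i),\qquad\frac1{P(z)}=\sum_i\frac{r_i}{1-zt_i},\qquad r_i=\frac{(-1)^{i-1}\cot\theta_i}N.$$
In particular, $\sum_ir_i=1$. In Lemma S1, take $B=\operatorname{diag}(t_i)$ and the column vectors $U_i=\sqrt{|r_i|}$ and $V_i=-sr_i/\sqrt{|r_i|}$. The rank-one determinant formula gives
$$D(z)=P(z)\Big(1+s\sum_i\frac{r_izt_i}{1-zt_i}\Big)=s+(1-s)P(z).$$
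For $s=1$ the product is nilpotent. For $s=1+\delta$, with $\delta=1/(\cosh(2N\tau)-1)$, it has the eigenvalue $-\beta$, because $P(-1/\beta)=\cosh(2N\tau)$.

It remains to check the traces. The function $\sin^{-2p}\theta$ is convex, so its midpoint sum is at most its integral. This gives $\operatorname{Tr}B^p\le Nb^pI_p\le1-2\eta$. From $|r_i|\le2/i$ and $\sin\theta_i\ge i/(2N)$,
$$\sum_i|r_i|t_i^p\le Cb^pN^{2p}=O(N^{2p-1})\to0.$$
For small $\beta$, all traces are therefore at most $1-\eta$, and $\Delta\le\delta$. By Lemma S1, the number of copies is at least
$$\frac\eta{9\delta^2}=\exp\big((1-2\eta)\Lambda_m\beta^{-p}-O_\eta(1)\big).$$
Since $\eta$ is arbitrary, this proves the lower bound.

### 2. Two inequalities

For $\mu=|\mu|e^{i\theta}$ with $0\le\theta\le2\pi$, define
$$h(\mu)=|\mu|^p\,\frac{\cos(p(\theta-\pi))}{\cos\pi p}.$$
Continuing the identity $\int_0^\infty\log(1+y/x)x^{p-1}dx=\pi y^p/(p\sin\pi p)$ analytically in $y$, and taking real parts and boundary values, gives
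$$\int_0^\infty\log|1-\mu/x|\,x^{p-1}\,dx=\frac{\pi\cot\pi p}p\,h(\mu).\tag{S3}$$

The first inequality extends to whole spectra the known description of the range of $\operatorname{Tr}A$ by a regular polygon (see [18]).

**Lemma S3.** *For every matrix $E$, the eigenvalues $\mu$ of $(I+E)A$ satisfy $\sum h(\mu)\le1+2\|E\|$.*

**Proof.** Put $S_E=S+|m\rangle\langle1|\otimes E$. As in (1), the nonzero eigenvalues of $X^{1/2}S_EX^{1/2}$ are the $m$-th roots of those of $(I+E)A$.

The numerical range of $S$ is the polygon whose vertices are the $m$-th roots of unity. Its gauge function is subadditive, is at most $2|\cdot|$, and takes the value $h(\mu)$ at every $m$-th root of $\mu$. In a Schur basis $(v_i)$, the eigenvalues of $X^{1/2}S_EX^{1/2}$ are $\langle X^{1/2}v_i,S_EX^{1/2}v_i\rangle$. Each has gauge at most $(1+2\|E\|)\langle v_i,Xv_i\rangle$. Sum over $i$ and divide by $m$. ∎

The second inequality will show that the Chebyshev construction is extremal. Put $a=1/\sinh^2\tau$ and $K=\tanh\tau/\mathrm B(p,\frac12)$. Then $\tanh\tau=(1+a)^{-1/2}$. Also $a<1$, since $\tanh1>2/3$ implies $\tau>1$.

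**Lemma S4.** *There is a function $\omega$ on $(0,\infty)$ with $0\le\omega(x)\le Kx^{p-1}$, and $\omega(x)=Kx^{p-1}$ for $x\le1$, such that*
$$\log(1+t/a)\le\int_0^\infty\log|1-t/x|\,\omega(x)\,dx\qquad\text{for all }t\ge0.$$

**Proof.** For real $w,t<1$ and $x>1$, the Green function and Poisson kernel of $\mathbb C\setminus[1,\infty)$ are
$$g(w,t)=\log\left|\frac{\sqrt{1-w}+\sqrt{1-t}}{\sqrt{1-w}-\sqrt{1-t}}\right|=\int_{\max(w,t)}^1\frac{dy}{\sqrt{(y-w)(y-t)}},$$
$$\mathsf P(w,x)=\frac{\sqrt{1-w}}{\pi(x-w)\sqrt{x-1}}.$$
Set $g(w,t)=0$ for $t\ge1$. The Poisson–Jensen formula reads
$$\log|1-t/w|=\int_1^\infty\log|1-t/x|\,\mathsf P(w,x)\,dx-g(w,t)+g(w,0).$$
Integrate it against the signed measure $\nu=\delta_{-a}-Kw^{p-1}\mathbf 1_{(0,1)}\,dw$. Define $\omega(x)=\int\mathsf P(w,x)\,d\nu(w)$ for $x>1$, and $\Phi(t)=\int g(w,t)\,d\nu(w)$. We obtain
$$\int_0^\infty\log|1-t/x|\,\omega(x)\,dx-\log(1+t/a)=\Phi(t)-\Phi(0).$$

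*The sign of $\Phi$.* We have $\Phi(t)=0$ for $t\ge1$. For $0\le t<1$, the integral form of $g$ gives
$$\Phi(t)=2\theta-\tanh\tau\int_t^1\frac{y^{p-1/2}}{\sqrt{y-t}}\,dy,\qquad\text{where }\tanh\theta=\sqrt{1-t}\,\tanh\tau.$$
In particular, $\Phi(0)=2\tau-\tanh\tau/p=0$. For $t>0$, substitute $y=tv$ and differentiate:
$$t\Phi'(t)-p\Phi(t)=\frac{\tanh\tau}{\sqrt{1-t}}(1-t\cosh^2\theta)-2p\theta=\frac{\sinh2\theta}{2\cosh^2\tau}-2p\theta.$$
The last expression is convex on $0\le\theta\le\tau$ and vanishes at both ends, so it is nonpositive. Thus $t^{-p}\Phi(t)$ is nonincreasing on $(0,1)$. It tends to zero at $t=1$, so $\Phi\ge0$.

*The bounds on $\omega$.* Let $Q(x)=\mathbb E[1/(x-W)]$ with $W\sim\operatorname{Beta}(p,\frac12)$. The choice of $K$ gives $\int(1-w)^{-1/2}d\nu=0$. Hence, for $x>1$,
$$\omega(x)=\frac{\tanh\tau}\pi\sqrt{x-1}\,\Big(Q(x)-\frac1{x+a}\Big)\ge0.$$
As $x\downarrow1$, we have $\sqrt{x-1}\,Q(x)\to\pi/\mathrm B(p,\frac12)$, so $\omega(x)\to K$. It remains to show that $x^{1-p}\omega(x)$ is nonincreasing.

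Integrating $\partial_w[w^p\sqrt{1-w}/(x-w)]$ over $(0,1)$ yields
$$x(x-1)Q'(x)+\big((\tfrac32-p)x-(1-p)\big)Q(x)=\tfrac12-p.$$
Using this identity, the derivative of $x^{1-p}\omega(x)$ is a positive multiple of
$$(\tfrac12-p)(x+a)^2+x(x-1)-\big((\tfrac32-p)x-(1-p)\big)(x+a).$$
This expression is affine in $x$, with slope $-(\frac12+p)a-p<0$. At $x=1$ it equals
$$\tfrac12(1+a)^2\Big(\frac1{\cosh^2\tau}-\frac{\tanh\tau}\tau\Big),$$
which is negative because $\tau<\sinh\tau\cosh\tau$. ∎

### 3. The upper bound in Theorem 5(a)

The next proof projects eigenvalues radially, as in the classical $\cos\pi\rho$ theorem [19].

**Lemma S5.** *If $|D(z)-1|\le1/2$ on $|z|\le r$, then on that disc*
$$\|(I-zA)^{-1}\|\le C(1+r)\,e^{\Lambda_mr^p/2}.$$

**Proof.** Fix unit vectors $\phi,\psi$, and put $\eta=1/(1+r)$ and $E_\theta=\eta e^{i\theta}\phi\psi^\dagger$. Define
$$u(z)=\frac1{2\pi}\int_0^{2\pi}\log\big|\det(I-z(I+E_\theta)A)\big|\,d\theta.$$
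For $|z|\le r$, the rank-one determinant formula and Jensen's formula give
$$u(z)=\log|D(z)|+\log^+\big(\eta\,|\psi^\dagger((I-zA)^{-1}-I)\phi|\big).\tag{S4}$$

For each eigenvalue $\mu$ of $(I+E_\theta)A$, apply Lemma S4 with $t=ar|\mu|$. Use $|1-z\mu|\le1+r|\mu|$ on the left, and $|1-t/x|\le|1-ar\mu/x|$ and $\omega\ge0$ on the right. Summing over $\mu$ and averaging over $\theta$, we find that for $|z|\le r$,
$$u(z)\le\int_0^\infty u(ar/x)\,\omega(x)\,dx.$$

For $x\ge1$, Schwarz's lemma gives $|D(ar/x)-1|\le1/(2x)$, so $u(ar/x)\ge-1/x$ by (S4). The difference $Kx^{p-1}-\omega(x)$ vanishes for $x\le1$ and lies between $0$ and $Kx^{p-1}$ elsewhere. Hence, by (S3) and Lemma S3,
$$u(z)\le K\int_0^\infty u(ar/x)\,x^{p-1}dx+\frac K{1-p}\le\frac{K\pi\cot\pi p}p\,(ar)^p(1+2\eta)+\frac K{1-p}.$$
Now $Ka^p\pi\cot(\pi p)/p=\Lambda_m/2$ and $\eta r^p\le1$. So $u(z)\le\Lambda_mr^p/2+C$. The claim follows from (S4) and $|D(z)|\ge1/2$, on maximizing over $\phi$ and $\psi$. ∎

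To transfer this bound to $L$, we use three identities, where $z=\zeta^m$ and $A=PQ$ is any splitting of the product:
$$(I-\zeta L)^{-1}=I+\zeta X^{1/2}(I-\zeta SX)^{-1}SX^{1/2},$$
$$(I-\zeta SX)^{-1}=(I-z(SX)^m)^{-1}\sum_{j=0}^{m-1}(\zeta SX)^j,$$
$$(I-zQP)^{-1}=I+zQ(I-zA)^{-1}P.$$
Together they give
$$\|(I-\zeta L)^{-1}\|\le C(1+|z|)^2\big(1+\|(I-zA)^{-1}\|\big).\tag{S5}$$

*The test.* Let $R=1/\beta\ge2$. Take the $O(R^2)$ points in $|z|\le R$ of a square lattice with sufficiently small constant spacing. Estimate $D$ at each point by Lemma 3 with $\lambda=R^Ce^{\Lambda_mR^p}$. Report spectral radius zero exactly when every estimate is within $1/5$ of one. The test uses $\operatorname{poly}(R)\,e^{\Lambda_mR^p}$ copies.

Let $r\le R$ be the largest radius such that $|D-1|\le1/2$ on $|z|\le r$. Combine Lemma S5, (S5), Lemma 3(b) and Chebyshev's inequality. With probability at least $0.9$, all estimates at lattice points of this disc have error less than $1/10$.

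If $A$ is nilpotent, then $D\equiv1$ and $r=R$, so the test is correct.

If the spectral radius is at least $\beta$, then $D$ has a zero in $|z|\le R$. Hence $|D(z_0)-1|=1/2$ for some $|z_0|=r$. We have $r\ge1/3$, because $|D(z)-1|\le e^{|z|}-1$. Write $D(z)-1=\sum_jd_j(z/r)^j$. Cauchy's estimates on the circles of radii $r$ and $2r$, with (2), give
$$|d_j|\le\min\{1/2,\;2^{-j}e^{m(2r)^p}\}.$$
Thus $|D'|\le C(1+r^{2p})/r\le C$ on $|z|\le r$. Some lattice point of this disc near $z_0$ therefore has $|D-1|\ge2/5$, and the test is again correct. This proves Theorem 5(a).

### 4. Proof of Theorem 5(b)

The lower bound follows from part (a) with $\beta=3\varepsilon$.

For the upper bound, run Algorithm 1 with $R=1/\varepsilon$ and $\delta=e^{-m\varepsilon^{-p}}/3$. Suppose a feasible product had an eigenvalue $w$ at distance at least $\varepsilon$ from $\operatorname{spec}A\cup\{0\}$. Its determinant vanishes at $1/w$, so $|D(1/w)|\le2\delta$, contradicting (2). The same argument applies with the two products exchanged. Their spectral radii therefore differ by at most $\varepsilon$, and the algorithm uses $\exp(C\varepsilon^{-1/m})$ copies. ∎
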